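# The dimension-free complexity of global dynamic optimization with guaranteed path constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic optimization; Path constraints; Global optimization; Computational complexity; Metric entropy

## Abstract

An algorithm is presented for the global solution of nonconvex path-constrained dynamic programs over measurable controls. Given a tolerance $\epsilon$, it considers the problem whose path constraint is restricted by $\epsilon$. It either proves this restricted problem infeasible, or returns a control that satisfies the original constraint at all times and costs at most $\epsilon$ more than the restricted global infimum. The assumptions are: (i) the dynamics combine a fixed number $M\ge2$ of vector fields, with bounded controls as coefficients, over a fixed horizon; (ii) the vector fields are analytic, and the objective and constraint are Lipschitz, with bounds independent of the state dimension. For any number of states, the algorithm needs at most $\exp(d(\epsilon)^{1+o(1)})$ function evaluations and vector operations, where

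$$d(\epsilon)=\exp\sqrt{2\ln M\,\ln(1/\epsilon)}$$

grows more slowly than every power of $1/\epsilon$. If the control set spans $\mathbb R^M$, this bound is optimal among black-box methods, including the constant under the root. For vector fields with $s$ bounded derivatives, both results hold with $\epsilon^{-1/s}$ in place of $d(\epsilon)$. Under the exponential time hypothesis, a lower bound of the first form, with a smaller constant, holds for explicitly given single-input bilinear systems with one linear path constraint.

## 1. Introduction

A dynamic optimization problem asks for the best control of a system of differential equations. Safety and quality requirements enter as path constraints, which must hold at every instant. Nonlinear dynamics make the problem nonconvex, so a local method may miss the optimum or fail to find a feasible control.

Fu, Faust, Chachuat, and Mitsos (2015) showed that exact satisfaction of path constraints can be guaranteed in finitely many iterations. Following Mitsos (2011), they enforce the constraint at finitely many times with a restricted right-hand side. Their method yields an approximate KKT point for a fixed control parameterization, and it relies on a local solver that succeeds on every feasible subproblem. They name three open directions: weakening the solver assumption, solving globally, and dispensing with the parameterization. This article determines the cost of doing all three, when the number of controls is small and the number of states is arbitrary.

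Existing global methods pay for one of two dimensions. Branch-and-bound methods (Chachuat, Singer, & Barton, 2006; Zhao & Stadtherr, 2011) are exponential in the number of control parameters in the worst case. Iteration bounds for semi-infinite programming (e.g., Turan, Jäschke, & Kannan, 2023) count global subproblem solutions and leave this cost inside the subproblems. Houska and Chachuat (2014, 2019) treat infinitely many variables, under regularity conditions that control the truncation of a basis expansion. Their run-time bounds are exponential in the number of basis functions retained. Searches over a grid of states (Barraquand & Latombe, 1993; Donald, Xavier, Canny, & Reif, 1993) are instead exponential in the number of states.

For control-affine systems, a bound free of both dimensions follows by enumerating piecewise constant controls on $O(1/\epsilon)$ intervals (cf. Sager, Bock, & Diehl, 2012). It is exponential in $1/\epsilon$. The same scale appears in the entropy argument of Shirikyan (2008), which quantifies the compactness of reachable sets exploited by Ball, Marsden, and Slemrod (1982). Hardness and decidability results for other control problems can be found in Blondel and Tsitsiklis (2000) and Dantam and Pouly (2020). To our knowledge, *the worst-case cost of global dynamic optimization as a function of the tolerance alone has not been determined.*

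It is shown here that this cost is far below exponential in $1/\epsilon$, yet above every quasi-polynomial. Consider dynamics built from $M$ analytic vector fields, a control set spanning $\mathbb R^M$, and a Lipschitz objective and constraint, all with fixed bounds. Let $\mathrm{Comp}(\epsilon)$ be the number of evaluations needed to find a feasible control that is $\epsilon$-competitive with every control having constraint margin $\epsilon$. Theorems 1 and 2 give

$$\ln\ln \mathrm{Comp}(\epsilon)=\sqrt{2\ln M\,\ln(1/\epsilon)}+O\big((\ln(1/\epsilon))^{1/4}\big).\tag{1}$$

Thus the exponential dependence on dimension stops at about $d(\epsilon)$ degrees of freedom. No local solver, constraint qualification, starting point or regularity of optimal controls is needed.

The central new result is a sharp estimate of the metric entropy of reachable sets (Lemmas 1–3). Several of the tools are classical. Trajectories are expanded in iterated integrals (Chen, 1957; Fliess, 1981), as in the numerical schemes of Grüne and Kloeden (2001). The pruning of nearby states comes from motion planning (Barraquand & Latombe, 1993; Li, Littlefield, & Bekris, 2016), as does the comparison with trajectories having a safety margin (Donald et al., 1993). The passage from packings to oracle lower bounds is standard (Nemirovski & Yudin, 1983).

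Section 2 defines the problem class and the notion of solution. Section 3 bounds the size of reachable sets and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Problem statement

The problems of interest are

$$\begin{aligned}\inf_{u}\quad & S(x(1,u))\\ \text{s.t.}\quad & g(x(t,u))\le0,\quad\forall t\in T:=[0,1],\\ &\dot x=f(x,u):=\sum_{i=1}^M u_if_i(x),\quad x(0,u)=x_0.\end{aligned}\tag{PCDP}$$

A *control* is a measurable function $u:T\to U$. Here $M\ge2$, and $U$ is a nonempty compact subset of $\{v\in\mathbb R^M:|v|_1\le1\}$. The state space is $\mathbb R^n$ with any norm $\|\cdot\|$. Derivatives are measured in the induced multilinear operator norms.

**Remark 1.** After scaling, a control-affine system with drift and $m$ bounded inputs has this form with $M=m+1$. So does a switched system with $M$ modes, or any system $\dot x=\sum_{i\le M} k_i(v)f_i(x)$ with continuous coefficients and a compact input set. Several path constraints can be replaced by their maximum.

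**Assumption 1.** There are $\Lambda\ge1$ and an open convex set $X\subset\mathbb R^n$ with the following properties. For every control, the trajectory exists on $T$, and $X$ contains the closed unit ball around each of its points. On $X$, the $f_i$ are continuously differentiable with $\|f_i\|\le\Lambda$ and $\|Df_i\|\le\Lambda$, and $S$ and $g$ are $\Lambda$-Lipschitz.

One of the following two smoothness assumptions is added.

**Assumption 2** (analytic dynamics). On $X$, $\|D^kf_i\|\le k!\,\Lambda^k$ for all $k\ge1$.

**Assumption 3** (smoothness of order $s\ge1$). On $X$, the $f_i$ are of class $C^s$, and $\|D^kf_i\|\le k!\,\Lambda^k$ for $1\le k\le s$.

Let $S^*_\epsilon$ be the infimum of (PCDP) with the restricted constraint $g\le-\epsilon$. It equals $+\infty$ if that problem is infeasible.

**Definition 1.** An *$\epsilon$-solution* is either a control $\hat u$ with

$$g(x(t,\hat u))\le0\quad\forall t\in T,\qquad S(x(1,\hat u))\le S_\epsilon^*+\epsilon,$$

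or a correct statement that $S_\epsilon^*=+\infty$.

**Remark 2.** The comparison is with $S^*_\epsilon$ because the optimal value can jump as the right-hand side varies. If $S^*_\epsilon-S^*_0=O(\epsilon)$, an $\epsilon$-solution is within $O(\epsilon)$ of the global optimum of (PCDP) itself. Monotone functions are differentiable almost everywhere, so this condition holds for almost every right-hand side at which the problem is feasible (cf. Clarke, 1983).

An *operation* is an evaluation of $f$, $g$ or $S$, a vector or norm computation in $\mathbb R^n$, or a scalar operation. Throughout, $\epsilon\le1/3$ and $L:=\ln(1/\epsilon)$. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $M$, $U$, $\Lambda$ and $s$. They never depend on $n$ or on the norm.

## 3. Algorithm development and analysis

This section first shows that reachable sets can be covered by few small sets. It then gives an algorithm whose cost is governed by this covering number.

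### 3.1. Covering of reachable sets

Consider formal series in noncommuting letters $a_1,\dots,a_M$. The degree of a word $w$ is its length $|w|$, and $\pi_R$ deletes all terms of degree above $R$. The sum of the absolute values of the coefficients is denoted by $\|\cdot\|_1$. This norm is submultiplicative.

The *signature* of a bounded measurable function $u:T\to\mathbb R^M$ is $\sigma(u)=1+\sum_{|w|\ge1}\sigma_w(u)\,w$, where

$$\sigma_w(u)=\int_{0<t_1<\dots<t_k<1}u_{i_1}(t_1)\cdots u_{i_k}(t_k)\,dt,\qquad w=a_{i_1}\cdots a_{i_k}.$$

Signatures over subintervals are defined likewise, and signatures over consecutive intervals multiply (Chen, 1957). A constant value $v$ held for time $\tau$ has signature $e^{\tau v}$, where $v$ is identified with $\sum_iv_ia_i$. If $|u(t)|_1\le1$, the degree-$k$ part of $\sigma(u)$ has norm at most $1/k!$.

**Lemma 1.** *For each integer $r\ge0$, the measurable functions on $T$ with $|u(t)|_1\le1$ can be partitioned into at most $\exp(4r^3M^{r+1}\ln M)$ classes such that, within each class,*

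$$\|\sigma(u)-\sigma(u')\|_1\le\zeta_r:=6^{r+1}M^{-r(r+1)/2}.$$

**Proof.** For $r=0$ one class suffices, since $2e\le6$.

Let $r\ge1$. Split $u$ into the rescaled pieces $u^j(t)=u((j-1+t)/M)$, $j=1,\dots,M$. Let $\Delta$ be the map that multiplies the degree-$k$ part of a series by $M^{-k}$. Then $\sigma(u)=\prod_j\Delta\sigma(u^j)$, and each factor has norm at most $e^{1/M}$. Hence

$$\|\sigma(u)-\sigma(u')\|_1\le e\sum_{j=1}^M\big\|\Delta\big(\sigma(u^j)-\sigma(u'^j)\big)\big\|_1.\tag{2}$$

Divide $[-1,1]$ into $M^{2r^2}$ equal intervals. Put $u$ and $u'$ in the same class if the following two conditions hold for every $j$:

- the pieces $u^j$ and $u'^j$ are in the same class at level $r-1$;
- for $1\le|w|\le r$, the numbers $\sigma_w(u^j)$ and $\sigma_w(u'^j)$ lie in the same interval.

There are at most $2M^r$ such words, so the second condition gives

$$\|\pi_r(\sigma(u^j)-\sigma(u'^j))\|_1\le4M^{r-2r^2}\le M^{-r}\zeta_{r-1}.$$

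The map $\Delta$ multiplies the norm of this part by at most $M^{-1}$. The part of degree above $r$ has norm at most $\zeta_{r-1}$ by the first condition, and $\Delta$ multiplies its norm by at most $M^{-r-1}$. Therefore (2) is at most $2eM^{-r}\zeta_{r-1}\le\zeta_r$.

The logarithm $H_r$ of the number of classes satisfies $H_r\le M(H_{r-1}+4r^2M^r\ln M)$. The stated count follows by induction, because $(r-1)^3+r^2\le r^3$. □

For $h\in(0,1]$, call a state $y$ *$h$-admissible* if all controlled trajectories from $y$ exist and stay in $X$ on $[0,h]$. Let $\mathcal R(y,h)$ be the set of their endpoints.

**Lemma 2.** *Let Assumption 1 hold, let $0<\eta\le1/3$, and let $y$ be $h$-admissible. Then $\mathcal R(y,h)$ is covered by $N(\eta)$ sets of diameter at most $\eta h$, where*

$$\ln N(\eta)\le\begin{cases}C\,(\ln(1/\eta))^{5/2}\,d(\eta)&\text{under Assumption 2},\\ C\,\ln(1/\eta)\,\eta^{-1/s}&\text{under Assumption 3}.\end{cases}$$

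**Proof.** *Expansion on one window:* Define $F_{a_i}=f_i$ and $F_{a_iw}=(DF_w)f_i$. For $|w|=k$, the function $F_w$ is a sum of contractions of $k$ factors $D^{j_1}f_{i_1},\dots,D^{j_k}f_{i_k}$ with $\sum_l j_l=k-1$.

Give each such term the weight $\prod_lj_l!$. Its norm is at most its weight times $\Lambda^{2k-1}$. One more differentiation multiplies the total weight by $\sum_l(j_l+1)=2k-1$. Thus

$$\|F_w\|\le k!\,\gamma^k,\qquad\gamma:=2\Lambda^2.$$

This holds for all $k$ under Assumption 2, and for $k\le s+1$ under Assumption 3.

Consider a trajectory in $X$ that starts at $z$ and runs for time $\theta$. Let $u$ be its control, rescaled to $T$. Repeated use of the fundamental theorem of calculus gives

$$\Big\|x(\theta)-z-\sum_{1\le|w|\le R}\theta^{|w|}\sigma_w(u)F_w(z)\Big\|\le(\gamma\theta)^{R+1},$$

where $R\le s$ under Assumption 3. Indeed, the remainder consists of the iterated integrals of order $R+1$, with $F_w$ evaluated along the trajectory.

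If $\gamma\theta R\le1$, then $k!(\gamma\theta)^k\le\gamma\theta$ for $1\le k\le R$. Two trajectories from $z$ then satisfy

$$\|x(\theta)-x'(\theta)\|\le\gamma\theta\big(\|\pi_R(\sigma(u)-\sigma(u'))\|_1+2(\gamma\theta)^R\big).\tag{3}$$

*Combination of windows:* Set $\zeta=\eta/(3\gamma e^\Lambda)$. Choose integers $R$ and $K\ge\gamma R$ with $(\gamma/K)^R\le\zeta$. Divide $[0,h]$ into $K$ windows of length $\theta=h/K$.

Suppose that on every window the rescaled truncated signatures of two controls differ by at most $\zeta$. Change one control into the other, one window at a time. All intermediate trajectories stay in $X$, because $y$ is $h$-admissible. By (3) and Gronwall's inequality, each change moves the endpoint by at most $3e^\Lambda\gamma\theta\zeta$. The two endpoints are therefore at most $\eta h$ apart.

It follows that one can take $N(\eta)=P^K$, where $P$ classes suffice to fix $\pi_R\sigma$ to within $\zeta$.

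*Choice of parameters:* Under Assumption 2, take $R=\lceil\log_2(1/\zeta)\rceil\ge2$ and $K=\lceil\gamma R\rceil$. Apply Lemma 1 with

$$r=6+\Big\lceil\sqrt{2\ln(1/\zeta)/\ln M}\,\Big\rceil.$$

Since $6\le M^3$, we have $\zeta_r\le M^{-(r-6)^2/2}\le\zeta$. Also $M^r\le M^7d(\zeta)\le Cd(\eta)$. This gives the first bound.

Under Assumption 3, take $R=s$ and $K=\lceil\gamma s\zeta^{-1/s}\rceil$. A grid in the at most $2M^s$ nonconstant coefficients of $\pi_s\sigma$ gives $\ln P\le C\ln(1/\zeta)$. This gives the second bound. □

### 3.2. Global optimization algorithm with guaranteed feasibility

Algorithm 1 bisects the horizon recursively and discards endpoints that lie close to one already stored. It uses neither signatures nor derivatives, and it does not need to know which smoothness assumption holds.

Let $J$ be the least positive integer for which

$$\eta:=\frac{\epsilon}{16\Lambda^3e^\Lambda(2J+1)}\quad\text{and}\quad\delta:=2^{-J}\quad\text{satisfy}\quad 16M\delta\le\eta^2.\tag{4}$$

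Then $J=O(L)$. Let $U_\eta\subset U$ be an $\eta$-net of $U$ in $|\cdot|_1$ with at most $(3/\eta)^M$ points. Evaluations may have errors of up to $\delta$, and their results are denoted by $\tilde f$, $\tilde g$ and $\tilde S$.

---

**Algorithm 1** Global optimization of (PCDP) with guaranteed feasibility.

**Input:** tolerance $\epsilon$; parameters $J,\eta,\delta$ from (4); net $U_\eta$.

**Procedure** $\mathrm{Reach}(y,j)$ returns a list of pairs, each consisting of a state and a sequence of $2^j$ control values. The list starts empty.

- **If** $j=0$: for each $v\in U_\eta$, set $z=y+\delta\tilde f(y,v)$. Store $(z,v)$ if $\tilde g(z)\le-\epsilon/2$.
- **Else:** set $h=2^j\delta$. For each $(y',c')$ in $\mathrm{Reach}(y,j-1)$ and each $(z,c'')$ in $\mathrm{Reach}(y',j-1)$, store $(z,c'c'')$ unless the list already contains a state within distance $2\eta h$ of $z$.

**Main step:** Compute $\mathrm{Reach}(x_0,J)$.

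- **If** the list is empty, report that $S^*_\epsilon=+\infty$.
- **Else** select a pair that minimizes $\tilde S$. Return its control, holding each value for time $\delta$.

---

**Theorem 1.** *Under Assumption 1, Algorithm 1 terminates with an $\epsilon$-solution. Any returned control satisfies $g(x(t,\hat u))\le-\epsilon/4$ for all $t\in T$. For every state dimension, the number $W$ of operations satisfies*

$$\ln W\le\begin{cases}CL^{7/2}\,d(\epsilon)&\text{under Assumption 2},\\ CL^3\,\epsilon^{-1/s}&\text{under Assumption 3}.\end{cases}$$

**Proof.** The recursion is finite. Each call $\mathrm{Reach}(y,j)$ corresponds to a time interval $[t,t+h]\subset T$ with $h=2^j\delta$. Pruning deletes states but never moves them, so $y$ is the endpoint of an Euler polygon from $x_0$.

*Integration error:* While an Euler polygon $p$ stays in $X$, it satisfies

$$\|\dot p-f(p,u)\|\le\delta+\Lambda\delta(\Lambda+\delta)\le\beta:=3\Lambda^2\delta.$$

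By (4), $\beta e^\Lambda\le\eta/2$. Let $p$ be any path in $X$ with residual at most $\beta$, and let $x$ be an exact trajectory in $X$ with the same control. Gronwall's inequality gives

$$\|p(t+h)-x(t+h)\|\le e^{\Lambda h}\big(\|p(t)-x(t)\|+\beta h\big).\tag{5}$$

Such a path from $x_0$ stays within $\eta/2<1$ of the exact trajectory, so it cannot leave $X$. This applies to every polygon, and to every polygon continued by an exact trajectory. Hence the argument $y$ of each call is $h$-admissible.

*Guaranteed feasibility:* Every node of the returned polygon after $x_0$ has passed the test on $\tilde g$. Each $t\in T$ is within $\delta$ of the time of such a node. Thus

$$g(x(t,\hat u))\le-\epsilon/2+\delta+\Lambda(\eta/2+\Lambda\delta)\le-\epsilon/4.$$

*Rounding of a competitor:* Let $u$ be any control whose trajectory $x$ satisfies $g\le-\epsilon$. Replace its values by nearest points of $U_\eta$, and let $m_k\in\operatorname{conv}U_\eta$ be the mean of the result on the $k$th step.

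Starting from $e_0=0$, choose $\bar u_k\in U_\eta$ to maximize $\langle e_{k-1},\cdot\rangle$, and put $e_k=e_{k-1}+\delta(m_k-\bar u_k)$. Then $\langle e_{k-1},m_k-\bar u_k\rangle\le0$, so

$$|e_k|_2^2\le|e_{k-1}|_2^2+4\delta^2,\qquad\text{and hence}\qquad|e_k|_2^2\le4\delta.$$

For the step control $\bar u$ with these values, the function $I(t)=\int_0^t(u-\bar u)$ satisfies

$$|I(t)|_1\le\eta+2\sqrt{M\delta}+2\delta\le2\eta.$$

Integration by parts gives $\|\int_0^tf(x,u-\bar u)\|\le2\eta(\Lambda+\Lambda^2)$. By Gronwall's inequality, the trajectory $\bar x$ of $\bar u$ stays within $4\Lambda^2e^\Lambda\eta$ of $x$. Consequently,

$$g(\bar x(t))\le-3\epsilon/4\quad\forall t\in T,\qquad S(\bar x(1))\le S(x(1))+\epsilon/4.\tag{6}$$

*Survival under pruning:* Put $B(t)=(2J+1)\eta\,te^{\Lambda t}$, so that $\Lambda B(1)\le\epsilon/16$. We claim that a call of level $j$ on $[t,t+h]$ with $\|y-\bar x(t)\|\le B(t)$ returns a state $z$ with

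$$\|z-\bar x(t+h)\|\le e^{\Lambda h}\big(\|y-\bar x(t)\|+(2j+1)\eta h\big)\le B(t+h).\tag{7}$$

The second inequality holds because $j\le J$.

For $j=0$, use the value of $\bar u$ on this step. Then (5) gives (7). By (6), $\tilde g(z)\le-3\epsilon/4+\epsilon/16+\delta\le-\epsilon/2$, so $z$ is stored.

For $j>0$, apply the claim to the first half-interval and then to the second. This produces a candidate with error at most $e^{\Lambda h}(\|y-\bar x(t)\|+(2j-1)\eta h)$. A state within $2\eta h$ of the candidate is stored, which proves (7).

The final list therefore contains a state within $B(1)$ of $\bar x(1)$. In particular, it can be empty only if $S^*_\epsilon=+\infty$. Allowing for the evaluation and integration errors,

$$S(x(1,\hat u))\le S(\bar x(1))+\epsilon/16+2\delta+\Lambda\eta/2\le S(x(1))+\epsilon.$$

Taking the infimum over $u$ shows that the output is an $\epsilon$-solution.

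*Operation count:* For $j\ge1$, the stored states are more than $2\eta h$ apart. By (5), each is within $\eta h/2$ of a point of $\mathcal R(y,h)$. These points are more than $\eta h$ apart, so Lemma 2 bounds the length of the list by $N(\eta)$.

Let $\bar N=\max\{N(\eta),|U_\eta|\}$. Each call makes at most $1+\bar N$ further calls and $O(\bar N^3)$ other operations, with control sequences stored by pointers. Hence $W\le C(1+\bar N)^{J+3}$. Finally, $J=O(L)$ and $\eta\ge\epsilon/(CL)$, so $d(\eta)\le Cd(\epsilon)$. Lemma 2 now gives both bounds. □

**Remark 3.** The returned control takes its values in $U$ itself, not merely in its convex hull. The guarantee therefore also covers integer controls.

## 4. Worst-case studies

This section shows that Theorem 1 cannot be substantially improved. The first study treats methods that learn the problem through evaluations. The second treats methods that are given the equations explicitly.

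### 4.1. Optimality among black-box methods

Fix $U$, $\Lambda$ and one of Assumptions 2 and 3. Let $\mathrm{Comp}(\epsilon)$ be the least worst-case number of evaluations with which an algorithm finds an $\epsilon$-solution. The worst case is taken over all instances in the class, of any dimension and with any norm. Randomized algorithms with success probability at least $2/3$ are allowed.

**Theorem 2.** *Let $U$ span $\mathbb R^M$, and let $\Lambda\ge4$. For the class defined by Assumptions 1 and 2, relation (1) holds as $\epsilon\to0$. For the class defined by Assumptions 1 and 3,*

$$\ln\ln\mathrm{Comp}(\epsilon)=L/s+O(\ln L).$$

The hard analytic system is bilinear. Its states are the series of degree at most $R$, with the norm $\|\cdot\|_1$, and

$$\dot x=\pi_R(xu),\qquad x(0)=1.\tag{8}$$

Its terminal state is $\pi_R\sigma(u)$, and $\|x(t)\|_1\le e$. These dynamics satisfy Assumptions 1 and 2 with $\Lambda=4$, where $X$ is the open ball of radius 4.

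Four classical facts are used.

- **(F1)** For $R\ge4$, the commutators $[a_{i_1},[a_{i_2},\dots,[a_{i_{R-1}},a_{i_R}]\dots]]$ span a space of dimension between $M^R/(2R)$ and $M^R$. This follows from Witt's formula (Reutenauer, 1993).
- **(F2)** A real polynomial $p$ of degree at most $k$ satisfies $|p(1)|\le(2/a)^k\max_{[-a,a]}|p|$ for $0<a\le1$. This is Chebyshev's growth inequality.
- **(F3)** On any compact interval, the maximum of $|p|$ is at most $(k+1)^2$ times its mean. This follows by expanding $p$ in Legendre polynomials.
- **(F4)** If $\Psi:\mathbb R^K\to\mathbb R^K$ is polynomial of degree at most $R$ and $I$ is a cube, then $\int_I|\det D\Psi|\le R^K\operatorname{vol}\Psi(I)$. This is the area formula combined with Bézout's bound of $R^K$ on the number of nonsingular preimages.

**Lemma 3.** *Let $U$ span $\mathbb R^M$. Let $b$ be a sufficiently large integer, $r=b^2$ and $R=r+1$. Then (8) has at least $2^{M^R/(4R)}$ terminal states whose pairwise distances exceed $M^{-r^2/2}e^{-Cr^{3/2}}$.*

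**Proof.** The proof finds a large Jacobian minor at a function that need not be a control, and then transfers it to controls.

*A tour of a tree:* Let $B\le2M^b$ be the number of words of length at most $b$, including the empty word. Put $\ell_j=B^{-j}/(4r)$. Form a rooted tree of depth $b$ in which the $B$ edges leaving each inner vertex are labeled by these words. An edge entering depth $j$ with label $a_{i_1}\cdots a_{i_k}$ represents the polygon with increments $\ell_ja_{i_1},\dots,\ell_ja_{i_k}$.

Traverse the tree depth first at unit speed, running each polygon once forward and once backward. This takes time at most $2\sum_jB^jb\ell_j=1/2$. Spend the rest of $T$ in equal pauses at the leaves, each of length $\tau\ge B^{-b}/2$. The velocity of the tour is a step function $v^*$ with values in $[-1,1]^M$.

Keep the intervals of $v^*$ fixed and treat its values as variables $v$. Let $\Phi(v)$ be the degree-$R$ part of $\sigma(v)$. It is a polynomial map of degree $R$.

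*A large minor:* Forward and backward traversals cancel, so $\sigma(v^*)=1$. The signature up to a leaf $\nu$ is the product $G_\nu$ of the exponentials along the branch leading to $\nu$. Hence the derivative of $\Phi$ at $v^*$ with respect to the $i$th component of the pause at $\nu$ is the degree-$R$ part of

$$\tau\,G_\nu a_iG_\nu^{-1}=\tau\operatorname{ad}(G_\nu)a_i.$$

Here $\operatorname{ad}$ is the algebra homomorphism defined by $\operatorname{ad}(a_j)=[a_j,\cdot\,]$.

For any word $w=a_{i_1}\cdots a_{i_r}$,

$$\prod_{k=1}^r\big(e^{\ell_{\lceil k/b\rceil}a_{i_k}}-1\big)=\lambda w+(\text{terms of degree}>r),\qquad\lambda:=(\ell_1\cdots\ell_b)^b.$$

Expanding the left-hand side gives a signed sum of $2^r$ elements $G_\nu$, because every subword of a block of $b$ letters labels an edge. Thus $\tau\lambda\operatorname{ad}(w)a_i$ is a signed sum of $2^r$ columns of $D\Phi(v^*)$.

By (F1), one can choose $K$ linearly independent elements $\operatorname{ad}(w)a_i$, with $M^R/(2R)\le K\le M^R$. Choose $K$ words on which their coefficient matrix is nonsingular. This matrix has integer entries, so its determinant has absolute value at least one.

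Let $\Psi$ consist of the corresponding $K$ components of $\Phi$. By multilinearity of the determinant, there are $K$ variables for which the minor $\mathcal D(v)$ of $D\Psi(v)$ satisfies

$$|\mathcal D(v^*)|\ge(2^{-r}\tau\lambda)^K\ge(\lambda e^{-Cr})^K.$$

The polynomial $\mathcal D$ has degree at most $rK$. Moreover,

$$\ln(1/\lambda)=\tfrac12b^2(b+1)\ln B+r\ln(4r)\le\tfrac12r^2\ln M+Cr^{3/2}.\tag{9}$$

*From the minor to a volume:* Since $U$ spans $\mathbb R^M$, the set $\operatorname{conv}(U\cup\{0\})$ contains a cube $Q=c+[-\rho,\rho]^M$ with $\rho>0$. For $|\xi|\le\rho/2$, the step function $c+\xi(v^*-c)$ takes its values in $Q$. Apply (F2) to $\mathcal D$ along this line. This gives a $Q$-valued step function $v^\circ$ with

$$|\mathcal D(v^\circ)|\ge(\rho/4)^{rK}|\mathcal D(v^*)|.$$

Let the $K$ selected variables range over the corresponding sides of $Q$, which form a cube $I$. Freeze the other variables at $v^\circ$. Applying (F3) in each variable and then (F4) gives

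$$\operatorname{vol}\Psi(I)\ge R^{-K}(2\rho)^K(rK+1)^{-2K}|\mathcal D(v^\circ)|\ge\mu^K,\qquad\mu:=\lambda e^{-Cr},$$

for a suitable $C$, since $K\le M^R$.

Let $Y$ be the set of truncated signatures $\pi_R\sigma(v)$ of $Q$-valued step functions. A set of diameter $\mu/2$ projects into a cube of side $\mu/2$ in the $K$ selected coefficients. At least $2^K$ such sets are therefore needed to cover $Y$.

*Return to controls:* Let $Z$ be the set of terminal states of (8), and fix $\bar v\in U$. Each point of $Q$ has the form $\xi v$ with $\xi\in[0,1]$ and $v\in\operatorname{conv}U$. By shortening the intervals, every point of $Y$ is reached at some time $t\le1$ by a step function with values in $\operatorname{conv}U$.

Continue this function with $\bar v$ until time 1. By the Lie product formula, the resulting state lies in the closure $\bar Z$. Thus

$$Y\subset\{\pi_R(ze^{-t\bar v}):z\in\bar Z,\ t\in T\}.$$

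The map on the right is $e$-Lipschitz in $z$ and $e^2$-Lipschitz in $t$.

Let $\alpha=\mu/44$, and let $Z_0\subset Z$ be maximal among sets with pairwise distances above $\alpha$. Then $Y$ is covered by $|Z_0|\lceil1/\alpha\rceil$ sets of diameter $2(e+e^2)\alpha\le\mu/2$. Hence $|Z_0|\ge2^K/\lceil1/\alpha\rceil$. By (9), $\ln(1/\alpha)=O(r^2)$, so $|Z_0|\ge2^{K/2}$ for large $b$. The stated separation also follows from (9). □

**Proof of Theorem 2.** The upper bounds are given by Theorem 1.

*From separated states to evaluations:* Suppose that a system has a finite set $Z_0$ of terminal states with pairwise distances above $4\epsilon$. For $z\in Z_0$, consider the instance

$$g\equiv-1,\qquad S_z(x)=-\max\{0,\,2\epsilon-\|x-z\|\}.$$

Its optimal value is $-2\epsilon$, so an $\epsilon$-solution must end in the ball of radius $2\epsilon$ around $z$. These balls are disjoint.

Fix the random choices of an algorithm that uses at most $q$ evaluations, and run it with $S\equiv0$. Its queries and its terminal state meet at most $q+1$ of the balls. For every other $z$, it behaves identically on $S_z$ and fails. Averaging over $z$ and the random choices gives $q+1\ge\frac23|Z_0|$.

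*Analytic dynamics:* Take the largest $b$ for which the separation in Lemma 3 is at least $4\epsilon$. Consecutive values of $r=b^2$ differ by $O(\sqrt r)$, so $r=\sqrt{2L/\ln M}-O(L^{1/4})$. Since $\ln\ln|Z_0|\ge r\ln M-O(\ln r)$, relation (1) follows.

*Smoothness of order $s$:* Choose linearly independent $v^+,v^-\in U$. There are $c\in(0,1]$ and linear forms $l_0,l_1$ with coefficients in $[-1,1]$ such that $l_0(v^\pm)=c$ and $l_1(v^\pm)=\pm c$. Let $\varphi\ge0$ be smooth, nonzero and supported in $(0,1)$, with $|\varphi^{(j)}|\le c^j$ for $0\le j\le s$. In $\mathbb R^{K+1}$ with the 1-norm, consider

$$\dot\xi=l_0(u),\qquad\dot z_k=l_1(u)\,K^{-s}\varphi(K\xi/c-k+1),\quad k=1,\dots,K,$$

starting at the origin. The bumps have disjoint supports, so Assumptions 1 and 3 hold.

Choosing $v^\pm$ independently on the intervals $[(k-1)/K,k/K]$ gives $z_k(1)=\pm cK^{-s-1}\int\varphi$, with arbitrary signs. By Hoeffding's inequality and greedy selection, there are at least $e^{K/8}$ sign vectors that differ pairwise in at least $K/4$ places. Their terminal states are at least $K^{-s}/C$ apart. Taking $K$ to be a small multiple of $\epsilon^{-1/s}$ completes the proof. □

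**Remark 4.** The hard analytic instance has at most $2M^R\le2M\,d(\epsilon)$ states. So a dimension of about $d(\epsilon)$ already attains the worst case over all dimensions, in the sense of (1).

### 4.2. Explicit bilinear systems with one linear path constraint

The objectives in Theorem 2 hide their minima, but the difficulty persists when nothing is hidden. Consider the feasibility problem

$$\dot y=(A_0+vA_1)y,\quad y(0)=y_0,\quad|v(t)|\le1,\quad c^\top y(t)\le0\quad\forall t\in T.\tag{BLP}$$

The data are rational, the matrices have induced 1-norm at most one, $\|y_0\|_1\le1$ and $\|c\|_\infty\le2$. This is an instance of (PCDP) with $S\equiv0$, $M=2$ and $\Lambda=18$.

The exponential time hypothesis (ETH) states that, for some $a>0$, 3-SAT with $K$ variables cannot be decided in time $O(2^{aK})$ (Impagliazzo & Paturi, 2001).

**Theorem 3.** *Assume ETH. There is $c_0>0$ such that no deterministic algorithm finds an $\epsilon$-solution of every instance of (BLP) in time $\exp(\exp(c_0\sqrt L))$ times a polynomial in the input length.*

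**Proof.** Take a formula with $K=2^k$ variables and $m$ clauses of three literals, where $1\le m\le8K^3$. Use two letters $p,q$, put $R=3k+3$, and consider

$$\dot x=\pi_R\big(x\,a(v)\big),\qquad x(0)=1,\qquad a(v)=\tfrac1{36}\big(p+q+3v(p-q)\big).$$

Then $\|a(v)\|_1\le1/6$ and

$$2a(1)+a(-1)=p/6,\qquad a(1)+2a(-1)=q/6.$$

Let $\tau=1/(2\cdot3^RK)$. A string $\alpha$ of signs represents an input that holds each sign for time $\tau$. Write $\langle\alpha\rangle$ for the corresponding product of the factors $e^{\tau a(\pm1)}$.

*Pairs of almost equivalent inputs:* Call $(\alpha,\beta)$ a *pair of degree $j$ with leading term $Z$* if:

- the two strings contain each sign equally often, and at most $3^j$ times;
- $\pi_j(\langle\alpha\rangle-\langle\beta\rangle)=Z$, and $Z$ is homogeneous of degree $j$.

The pair $(+-,-+)$ has degree 2 and leading term $\tau^2[p,q]/108$.

The next step uses the words that define nilpotency for semigroups (Neumann & Taylor, 1963). Take a pair of degree $j$ and a letter $l\in\{p,q\}$. Choose a string $\omega$ such that the numbers of plus and minus signs in $\beta\omega$ are $(2\cdot3^j,3^j)$ if $l=p$, and $(3^j,2\cdot3^j)$ if $l=q$. Both $\langle\beta\omega\rangle$ and $\langle\omega\beta\rangle$ then have degree-one part $3^j\tau l/6$. Moreover,

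$$\langle\alpha\omega\beta\rangle-\langle\beta\omega\alpha\rangle=(\langle\alpha\rangle-\langle\beta\rangle)\langle\omega\beta\rangle-\langle\beta\omega\rangle(\langle\alpha\rangle-\langle\beta\rangle).$$

So $(\alpha\omega\beta,\beta\omega\alpha)$ is a pair of degree $j+1$ with leading term $(3^j\tau/6)[Z,l]$.

Index the variables of the formula by the $K$ words $w\in\{ppp,pqp\}^k$. Starting from $(+-,-+)$, apply the step first with $q$ and then with the letters $w_1,\dots,w_{3k}$ of $w$. This gives a pair $(\alpha_w,\beta_w)$ of degree $R$ with leading term $\kappa Z_w$, where

$$Z_w=[\dots[[[p,q],q],w_1],\dots,w_{3k}].$$

The rational number $\kappa\ge\tau^R/108$ does not depend on $w$.

*Decoding:* We have $[[p,q],q]=pqq-2qpq+qqp$. Each monomial of $Z_w$ arises from one of these three words by attaching the letters of $w$ on the left or on the right.

Let $w'$ be another of the $K$ words, or $w$ itself. In the word $qqp\,w'$, the only three consecutive letters containing two copies of $q$ are the first three. To produce this word, every letter must therefore be attached on the right. Its coefficient in $Z_w$ is one if $w'=w$, and zero otherwise.

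For $\theta\in\{0,1\}^K$, concatenate one string for each $w$, in a fixed order. Use $\alpha_w$ if $\theta_w=1$ and $\beta_w$ otherwise, and pad with plus signs up to time 1. The product of $Z_w$ with any term of positive degree is removed by $\pi_R$. Hence

$$x(1)=x^\circ+\kappa\sum_w\theta_wZ_w,$$

where $x^\circ$ is the terminal state for $\theta=0$. The affine functions

$$z_w(x)=(x_{qqpw}-x^\circ_{qqpw})/\kappa$$

thus satisfy $z_w(x(1))=\theta_w$.

*The path constraint:* Give each literal the real value $z_w$ or $1-z_w$, and put

$$Q(x)=\sum_{\text{clauses}}\ \prod_{\text{literals}}(1-\text{value})^2.$$

A satisfying assignment yields an input with $Q(x(1))=0$. If the formula is unsatisfiable, then $Q\ge1/64$ everywhere. Indeed, rounding the $z_w$ at $1/2$ violates some clause, and the three values in that clause are at most $1/2$.

Let $y=x^{\otimes6}$. It solves a system of the form (BLP), with $\|\dot y\|_1\le e<3$. The constant coefficient of $x$ equals one. Also, $x^\circ_{qqpw}$ and $x^\circ_{qqpw}+\kappa$ are signature coefficients, so they lie in $[-1,1]$. Therefore $\kappa z_w$ and $\kappa(1-z_w)$ are linear forms in $x$ with coefficients in $[-1,1]$.

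It follows that $\kappa^6Q/(54m)$ is a linear form $\ell(y)$ with coefficients of magnitude at most $1/54$. Along trajectories, $|d\ell/dt|\le1/18$. Time is linear in $y$ as well, because $x_p+x_q=t/18$. Define

$$\epsilon=\frac{\kappa^6}{128\cdot54\,m},\qquad c^\top y=\ell(y)-\frac{1-t}{18}-\epsilon.$$

Then $\|c\|_\infty\le2$. If the formula is satisfiable, the input constructed above gives $c^\top y\le-\epsilon$ on $T$. Otherwise, every input gives $c^\top y(1)\ge\epsilon$. An $\epsilon$-solution therefore decides the formula.

*Size:* The dimension and $1/\tau$ are polynomial in $K$. The degree-$j$ coefficients of all products above are integer multiples of $(\tau/18)^j/j!$. The instance can thus be computed exactly in time polynomial in $K$.

Finally, $L=O(k^2)$, so $\exp(c_0\sqrt L)\le\sqrt K$ for small $c_0$. The supposed algorithm would decide 3-SAT in time $e^{\sqrt K}K^{O(1)}$, contradicting ETH. □

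**Corollary 1.** *Let $1/\epsilon$ be an integer given in unary. Consider the problem of distinguishing instances of (BLP) that are feasible with margin $\epsilon$ from infeasible ones. For input length $N$, it is solvable in time $\exp(N^{o(1)})$. Under ETH, it is neither NP-hard nor solvable in quasi-polynomial time.*

**Proof.** Run Algorithm 1, rounding the evaluations to $O(\log(n/\delta))$ binary places. Each operation then takes polynomial time, and Theorem 1 gives the first claim. NP-hardness would give an algorithm of the same form for 3-SAT, contradicting ETH. The instances in the proof of Theorem 3 have unary length $\exp(O(k^2))$, after $1/\epsilon$ is rounded up. A quasi-polynomial algorithm would solve them in time $\exp(k^{O(1)})$, which also contradicts ETH. □

## 5. Conclusions and future work

The dimension-free cost of global dynamic optimization with guaranteed path constraints has been determined, with optimality measured against the restricted problem. For $M$ analytic vector fields with fixed bounds and a spanning control set, the logarithm of the black-box cost is $d(\epsilon)^{1+o(1)}$. For smoothness of order $s$, it is $\epsilon^{-1/s}$ up to logarithmic factors. One derivative-free algorithm attains both rates.

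These are asymptotic worst-case results. The constants grow quickly with $\Lambda$, and hence with the horizon and with stiffness. No practical efficiency is claimed for Algorithm 1, and for a small fixed number of states a grid search has the better bound.

Three questions remain open. The constant under the root is sharp in the black-box model, but Theorem 3 does not identify it for explicit bilinear systems. The error term in (1) may be reducible to the $O(\ln L)$ of the upper bound. Finally, the analysis does not cover dynamics that fail to separate into finitely many vector fields, or those with an unbounded drift operator, as in the control of partial differential equations.
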